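# Nearly Tight Exponential Bounds on the Size of Affine Certificates for Distributional Reach-avoidance in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) models a robot swarm by tracking the fraction of robots in each state. A policy for such a swarm can be certified by an affine ranking function together with an invariant made of affine inequalities. Existing synthesis methods take the number of inequalities, called the template size, as an input. In their reported reach-avoid experiments a single inequality is always enough.

We bound the worst-case template size for the specification used in their swarm benchmarks: bring 90% of the robots to a goal, which we assume absorbing, while keeping at most 10% in a limited region. Consider tasks with $n\ge7$ states and one initial distribution that some policy solves in $K\ge10n$ steps with positive margin, and let $h=\lfloor (n-1)/2\rfloor$. We show that the worst case lies between $(K/2n)^{h-2}$ and $(12K/n)^{h}$. The lower bound holds for every policy and ranking function, on MDPs with a single binary decision and margin $\Omega(K^{-5})$. For a simplex of initial distributions, we show that $n^{\Omega(\log n)}$ inequalities can be necessary even with constant margin. This order is tight for layered MDPs with one decision layer and at most $n$ actions per state.

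## 1 Introduction

**Distributional reach-avoidance.** Under a policy, an MDP turns an initial distribution over states into a stream of distributions. If probabilities are read as fractions of a swarm, this stream describes how the whole swarm moves. A distributional reach-avoid property asks that the stream reach a target set of distributions without first leaving a safe set.

**Affine certificates.** Akshay, Chatterjee, Meggendorfer and Žikelić [2024] introduced certificates for these properties, and algorithms that synthesize a policy together with an affine certificate. The user supplies the number $N_I$ of inequalities in the invariant, and the solver query grows with $N_I$. The value $N_I=1$ suffices in all their experiments. They identify the need to fix the template beforehand as a limitation, and suggest searching for it heuristically.

**Size of certificates.** Such a search can only be efficient when a small certificate exists. This leads to three questions.

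1. *Short solutions.* If a task can be solved in few steps, does some policy have a small affine certificate?
2. *Amount of choice.* How much non-determinism does it take to force large certificates?
3. *Margins.* Do small certificates exist when the specification holds with plenty of room?

**Prior work and challenges.** Distributional reachability is Skolem-hard already for Markov chains [Akshay et al., 2015]. That difficulty comes from the unbounded horizon, and it says nothing about tasks with a short known solution. The relative completeness theorems of Akshay et al. [2023; 2024] give no bound on $N_I$. We know of no earlier superpolynomial lower bound on $N_I$ for tasks with polynomial horizon.

It is not enough to show that the set of winning distributions has many facets. An invariant may be much smaller than that set, and the policy may be chosen to make it simple. For example, an affinely independent stream spans just a simplex. A lower bound must exclude every simple polytope that lies between any correct stream and the winning set.

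**Contributions.** Our results concern the 90%/10% swarm specification with an absorbing goal.

1. *Exponential lower bound.* We construct tasks with $2m+3$ states and one binary decision that are solvable in $mk+1$ steps, but need $(k/2)^{m-1}$ inequalities under every policy. With 87 states and 841 steps, this is $10^{41}$ inequalities. A version of the bound also holds for unions of polytopes (Section 5).
2. *Nearly matching upper bound.* From one initial distribution, every solution with positive margin yields an affine certificate. The resulting worst-case bounds differ by a factor $2^{O(n)}K^2$ for horizon $K$. If the solution is memoryless, then $K+1$ inequalities suffice, so a single decision state separates linear from exponential size (Section 4).
3. *Constant margins.* For the universal problem, $n^{\Omega(\log n)}$ inequalities can be necessary even if all robots arrive and use an arbitrarily small constant fraction of the permitted capacity. We prove a matching upper bound for the class of layered MDPs in which these examples lie (Section 6).

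**Related work.** Monniaux [2026] proved that the existence of polyhedral invariants is undecidable for programs with linear guards. His reduction, like our first construction, places reachable points along a parabola. It relies on branching at guards, whereas the one-step relation of an MDP on distributions is convex. Villanueva and Houska [2026] show that checking control invariance of a given polytope is coNP-complete. Lower bounds for invariant polytopes of uncontrolled systems arise in positive realization [O'Cinneide, 1991; Benvenuti and Farina, 2003; Nagy and Matolcsi, 2003]. In our setting, uncontrolled systems cannot force more than $K+1$ inequalities.

We use several classical ideas. The memoryless invariant is an output admissible set in the sense of Gilbert and Tan [1991]. Interpolating controls between vertices is due to Gutman and Cwikel [1986], and we count facets with the theorem of McMullen [1970]. Our lower bounds count exterior points of which each inequality excludes only a few, in the spirit of the hiding sets of Kaibel and Weltge [2015]. Section 6 uses the sampling argument of Althöfer [1994] and Lipton and Young [1994].

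## 2 Preliminaries

We write $\Delta(X)$ for the set of distributions on a finite set $X$, and $y_+=\max\{y,0\}$.

**MDPs as distribution transformers.** An MDP has a finite set $S$ of states, finitely many actions in each state, and a successor distribution $\delta(s,a)\in\Delta(S)$ for each state and action. A *decision rule* $\sigma$ assigns to each state a distribution over its actions. It maps $\mu\in\Delta(S)$ to
$$\mu\sigma=\sum_{s,a}\mu(s)\,\sigma(s)(a)\,\delta(s,a).$$

A *policy* may randomize and depend on the path so far. From $\mu_0$ it induces a *stream* $\mu_0,\mu_1,\dots$. Conditioning the action at time $t$ on the state at time $t$ gives rules $\sigma_t$ with $\mu_{t+1}=\mu_t\sigma_t$. A *memoryless* policy always uses the same rule. A *distributionally memoryless* policy $\pi$ selects a rule $\pi(\mu)$ for each distribution $\mu$, and we write $\mathrm{step}_\pi(\mu)=\mu\,\pi(\mu)$.

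**Certificates.** Let $\mathit{Init},T,H\subseteq\Delta(S)$ be the initial, target and safe sets.

**Definition 1** ([Akshay et al., 2024]). A *certificate* for a distributionally memoryless policy $\pi$ consists of a function $R:\Delta(S)\to\mathbb R$ and a set $I$ such that:

1. $\mathit{Init}\subseteq I\subseteq H$;
2. $R\ge0$ on $I$;
3. for all $\mu\in I\setminus T$, we have $\mathrm{step}_\pi(\mu)\in I$ and $R(\mu)\ge R(\mathrm{step}_\pi(\mu))+1$.

It is *affine of size $N$* if $R$ is affine and $I$ is cut out of $\Delta(S)$ by at most $N$ non-strict affine inequalities.

## 3 The Template Size Problem

A *swarm task* consists of an MDP, a set $\mathit{Init}$, and disjoint sets $G,L\subseteq S$ of *goal* and *limited* states, such that no transition leaves $G$. Its target and safe sets are
$$T=\{\mu:\mu(G)\ge0.9\},\qquad H=\{\mu:\mu(L)\le0.1\}.$$
It is a *unit* task if $\mathit{Init}$ is a single distribution. For larger $\mathit{Init}$ we consider the universal problem, as in Definition 1.

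Note that $T\subseteq H$ and that no step leaves $T$. Since $R$ cannot decrease by 1 forever on $I$, every certificate has the following property.

**(W)** The stream of $\pi$ from any $\mu\in I$ reaches $T$. It lies in $I$ up to its first visit to $T$, and it lies in $H$ at all times.

A task is *solvable in $K$ steps with margin $\varepsilon$* if some policy ensures, from every $\mu_0\in\mathit{Init}$, that
$$\mu_t(L)\le0.1-\varepsilon\ \text{ for all }t,\qquad \mu_K(G)\ge0.9+\varepsilon .$$

> **Template Size.** The *template size* of a task is the least $N$ such that some distributionally memoryless policy has an affine certificate of size $N$.
>
> Determine $\mathcal N(n,K)$, the supremum of the template size over unit swarm tasks with at most $n$ states that are solvable in $K$ steps with positive margin.

The policy here is an arbitrary function of the distribution. Lower bounds therefore apply to both algorithms of Akshay et al. [2024], and to any extension of them with richer policy templates.

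**Theorem 1.** *Let $n\ge7$, $K\ge10n$ and $h=\lfloor (n-1)/2\rfloor$. Then*
$$\Big(\frac{K}{2n}\Big)^{h-2}\ \le\ \mathcal N(n,K)\ \le\ \Big(\frac{12K}{n}\Big)^{h}.$$
*The lower bound holds already for tasks with margin $\Omega(K^{-5})$ in which one state has two actions and all other states have one.*

In particular, $\log\mathcal N(n,K)=(\tfrac12+o(1))\,n\log(K/n)$ as $n$ and $K/n$ tend to infinity. Theorem 1 follows from Theorems 2 and 3 below; the calculation is in Appendix C.

## 4 Certificates from Short Solutions

Under a memoryless policy, each future distribution is a linear function of the present one. One inequality per time step then suffices.

For a general policy we instead take the convex hull of the stream and a part of the target. The point that needs care is the existence of an affine ranking function. We use the margin to give every action positive probability. After this change, no mixture of the steps of the stream is stationary, and Farkas' lemma supplies the ranking function.

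**Theorem 2 (Upper bounds).** *Consider a unit swarm task with $n$ states that is solvable in $K$ steps with positive margin.*

1. *If the solving policy is memoryless, it has an affine certificate of size $K+1$.*
2. *In general, some distributionally memoryless policy has an affine certificate of size*
$$2\binom{K+n}{\lfloor (n-1)/2\rfloor}+2n .$$
*Once the goal states are merged, its invariant has at most $K+n$ vertices.*

The proof is in Appendix A. The policy in part 2 need not fit the quotient-of-affine policy template of Akshay et al. [2024].

## 5 Lower Bound for General Policies

**The task.** Fix integers $m\ge2$ and $k\ge10$, and put
$$\beta=\frac1{2k},\qquad \eta=\frac1{200m},\qquad \kappa=\frac{\eta}{2mk^4},\qquad z_0=\frac{k(k-1)}2+\eta .$$
The task $\mathcal Q_{m,k}$ has the following states.

- A *waiting loop* $a_0,\dots,a_{m-1}$, with $a_i\to a_{i+1}$ for $i<m-1$.
- A *patrol loop* $b_0,\dots,b_{m-1}$, with $b_i\to b_{(i+1)\bmod m}$.
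- A *passage* $p$, which leads to an absorbing goal $g$.
- An absorbing state $x$ for broken robots.

The only decision is at the *gate* $a_{m-1}$. The action *exit* leads to $p$. The action *wait* leads to $a_0$ with probability $1-\kappa$ and to $x$ with probability $\kappa$.

We set $G=\{g\}$ and $L=\{p,x,b_1,\dots,b_{m-1}\}$. The initial distribution has
$$\mu_0(a_0)=k\beta,\qquad \mu_0(b_0)=\beta,\qquad \mu_0(x)=0.1-\beta-\kappa\beta z_0,$$
and the remaining mass is on $g$.

**Intuition.** The limited region is almost full, except when the patrol steps out of it at $b_0$. This happens once per lap and lets mass $\beta$ use the passage. The evident policy exits with probability $\min\{1,\mu(b_{m-1})/\mu(a_{m-1})\}$ whenever the gate is occupied. It clears the queue in $k$ laps. The allowance for broken robots is so small that every correct policy must behave in almost the same way.

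The number of future breakdowns is roughly quadratic in the queue length. For each position in the loop, the stream therefore visits $k$ points close to a parabola. A convex invariant also contains mixtures in which different positions are at different laps. These mixtures describe $m-1$ separate queues that share one allowance. To bound their total breakdowns, an inequality must choose a tangent to each of $m-1$ parabolas, and exponentially many combinations of tangents are needed.

**Theorem 3 (Lower bound).** *For $m\ge2$ and $k\ge10$, the task $\mathcal Q_{m,k}$ has $2m+3$ states and is solvable in $mk+1$ steps with margin $1/(160000\,m^3k^5)$. Let $(R,I)$ be a certificate for any distributionally memoryless policy, with $R$ arbitrary.*

1. *If $I$ is defined by $N$ affine inequalities, then $N\ge(k/2)^{m-1}$.*
2. *If $I$ is a union of $D\le k/4$ sets, each defined by $N$ affine inequalities, then $N\ge(k/2)^{(m-1)/(2D)}$.*

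The proof is in Appendix B. Taking $k=10$ gives template size $2^{\Omega(n)}$ with a horizon of at most $5n$. Taking $k=m$ shows that a disjunctive invariant with polynomially many inequalities needs $\Omega(n)$ disjuncts.

## 6 Extension to Constant Margins

The margin in Theorem 3 shrinks polynomially with the instance. We now show that, for the universal problem, even a constant margin does not guarantee polynomial templates.

A swarm task is *one-shot* if its states form layers $S_0,\dots,S_K$ such that:

- transitions from $S_t$ lead to $S_{t+1}$ for $t<K$;
- the states of $S_K$ are absorbing, and $G\subseteq S_K$;
- all states with several actions lie in one layer $S_r$, where $r<K$;
- $\mathit{Init}=\Delta(S_0)$.

**Intuition.** The lower bound uses about $\log n$ blocks, each with polynomially many states. The swarm is safe when it is spread over several states of one block. It is unsafe when it occupies a single state in every block. Hashing lets polynomially many time steps expose all these unsafe choices. An inequality, however, can exclude such a choice only by nearly naming the occupied state in a constant fraction of the blocks.

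**Theorem 4 (Constant margins).** *Consider one-shot tasks with $n$ states and at most $n$ actions per state.*

1. *For every fixed integer $q\ge20$, there is an infinite family of such tasks with template size $n^{\Omega(\log n)}$. In each of them, one policy brings all robots to the goal and keeps $\mu_t(L)\le1/q$ at all times, from every initial distribution.*
2. *Every such task with layers $S_0,\dots,S_K$ that is solvable in $K$ steps with margin $\varepsilon>0$ has template size $n^{O(\varepsilon^{-2}\log n)}$.*

For every fixed margin $0<\varepsilon<0.1$, the worst case in this class is therefore $n^{\Theta(\log n)}$. The proof is in Appendix D.

## 7 Conclusion

A swarm task can have a short and simple solution while every affine certificate for every policy is exponentially large. No heuristic for choosing $N_I$ avoids this. The cost comes from describing the invariant by inequalities, since Theorem 2 gives one with only $K+n$ vertices. This suggests using templates with vertices or auxiliary variables when policies depend on the distribution.

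Three questions remain open. The exponents in Theorem 1 differ by two. We do not know whether unit tasks with polynomial horizon and constant margin can need superpolynomial templates. We also do not know whether the upper bound in Theorem 4 survives with arbitrarily many decision layers.

## References

- S. Akshay, T. Antonopoulos, J. Ouaknine and J. Worrell. Reachability problems for Markov chains. *Information Processing Letters*, 2015.
- S. Akshay, K. Chatterjee, T. Meggendorfer and Đ. Žikelić. MDPs as distribution transformers: affine invariant synthesis for safety objectives. *CAV*, 2023. arXiv:2305.16796.
- S. Akshay, K. Chatterjee, T. Meggendorfer and Đ. Žikelić. Certified policy verification and synthesis for MDPs under distributional reach-avoidance properties. *IJCAI*, 2024. arXiv:2405.04015.
- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
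- L. Benvenuti and L. Farina. Minimal positive realizations: a survey of recent results and open problems. *Kybernetika*, 2003.
- E. Gilbert and K. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 1991.
- P.-O. Gutman and M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Transactions on Automatic Control*, 1986.
- V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 2015.
- R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
- D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
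- B. Nagy and M. Matolcsi. A lowerbound on the dimension of positive realizations. *IEEE Transactions on Circuits and Systems I*, 2003.
- C. O'Cinneide. Phase-type distributions and invariant polytopes. *Advances in Applied Probability*, 1991.
- M. Villanueva and B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

# Appendix

## A Proof of Theorem 2

**Memoryless policies.** Let $P$ be the transition matrix of the policy, and let $\theta=\mu_K(G)>0.9$. Define
$$I=\{\mu:\ (\mu P^t)(L)\le0.1\text{ for }0\le t<K,\ \ (\mu P^K)(G)\ge\theta\},$$
$$R(\mu)=\frac1{\theta-0.9}\sum_{t<K}\big(1-(\mu P^t)(G)\big).$$
The last inequality of $I$ implies both $(\mu P^K)(L)\le0.1$ and $(\mu P^{K+1})(G)\ge\theta$. Hence $I$ is closed under $P$, and $\mu_0\in I\subseteq H$. Clearly $R\ge0$. For $\mu\in I\setminus T$,
$$R(\mu)-R(\mu P)=\frac{(\mu P^K)(G)-\mu(G)}{\theta-0.9}\ge1 .$$

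**General policies.** Merge $G$ into one absorbing state $g$. A certificate for the merged task pulls back along this linear map, with the same size.

Let $\sigma_0,\dots,\sigma_{K-1}$ generate the solving stream. Mix each rule with the uniform rule, using a small positive weight. By continuity, the new stream still has $\mu_t(L)\le0.1$ for $t\le K$ and $\mu_K(g)>0.9$. Decrease $K$ to the first time at which the goal mass exceeds $0.9$, and set $\theta=\mu_K(g)$.

*The invariant.* For $s\in S$, let $\nu_s=\theta\mathbf 1_g+(1-\theta)\mathbf 1_s$. These points span the set $\{\mu:\mu(g)\ge\theta\}$, which contains $\mu_K$, lies in $H$, and is closed under every rule. Let $I$ be the convex hull of the *generators* $\mu_0,\dots,\mu_{K-1}$ and $\nu_s$ for $s\in S$. Then $\mu_0\in I\subseteq H$.

*The policy.* Give each generator $y$ a rule $\sigma_y$, namely $\sigma_t$ for $\mu_t$ and the uniform rule for $\nu_s$. Its successor $y'=y\sigma_y$ lies in $I$. For a convex combination $\mu=\sum_y\lambda_yy$, define on the support of $\mu$
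$$\sigma(s)=\sum_y\frac{\lambda_y\,y(s)}{\mu(s)}\,\sigma_y(s).\tag{1}$$
Then $\mu\sigma=\sum_y\lambda_yy'\in I$. Fix one convex combination for each $\mu\in I$, and let $\pi(\mu)$ be the rule (1).

*The ranking function.* We claim that some $r\in\mathbb R^S$ satisfies
$$r\cdot(\mu_t-\mu_{t+1})\ge1\quad(t<K),\qquad r\cdot(\nu_s-\nu_s')\ge0\quad(s\in S).$$
Otherwise, Farkas' lemma gives convex weights $\lambda$ with $\sum_y\lambda_y(y-y')=0$ and with positive weight on some $\mu_t$, $t<K$. Then $\mu=\sum_y\lambda_yy$ is stationary under the rule (1).

This rule gives positive probability to every action on the support of $\mu$, so no transition leaves that support. Since $\mu(g)$ does not increase, no transition leads to $g$ from another state of the support. The support contains that of $\mu_t$. Hence $\mu_K(g)=\mu_t(g)\le0.9$, a contradiction.

Now let $\mu\in I\setminus T$, and let $w$ be the total weight of $\mu_0,\dots,\mu_{K-1}$ in its combination. Then $(1-w)\theta<0.9$, so $w>\theta-0.9$. Thus
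$$R(\mu)=\frac{r\cdot\mu-\min_sr(s)}{\theta-0.9}$$
is nonnegative and decreases by at least 1 on $I\setminus T$.

*The size.* By the upper bound theorem [McMullen, 1970], a $d$-dimensional polytope with $V$ vertices has at most $2\binom V{\lfloor d/2\rfloor}$ facets. Here $d\le n-1$ and $V\le K+n$. At most $2n$ further inequalities describe the affine hull of $I$. ∎

## B Proof of Theorem 3

**Coordinates.** The mass of the patrol loop never changes, and we only consider distributions in which it equals $\beta$. For such a distribution, set
$$u_i=\frac{\mu(a_i)}\beta,\qquad v_i=\frac{\mu(b_i)}\beta,\qquad e=\frac{\mu(p)}\beta,\qquad z=\frac{0.1-\beta-\mu(x)}{\kappa\beta}.$$
Then $\sum_iv_i=1$, and
$$\mu(L)=0.1+\beta\,(e-v_0-\kappa z),\qquad \mu(g)=0.9+\beta\Big(\kappa z-e-\sum_iu_i\Big).\tag{2}$$

We measure mass in units of $\beta$. If $s$ units choose *wait*, then $z$ drops by $s$ and $(1-\kappa)s$ units arrive at $a_0$. Nothing else changes $z$. Initially $u_0=k$, $v_0=1$ and $z=z_0\le k^2$.

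**Step 1 – The task is solvable.** Whenever the queue is at the gate, let one unit exit, or the whole queue if less remains. In the next distribution $e\le1=v_0$, and at all other times $e=0$.

At most $k-r$ units wait at the $r$-th visit to the gate, for $1\le r\le k$. Hence $z\ge z_0-k(k-1)/2=\eta$ throughout. At time $mk+1$, the waiting loop and the passage are empty. By (2), the margin is at least $\beta\kappa\eta=1/(160000\,m^3k^5)$.

**Step 2 – What the invariant must exclude.** Fix a certificate $(R,I)$ for a policy $\pi$. Define
$$\Phi(u,v)=\sum_{r=1}^k(u-rv)_+,\qquad \varphi(u)=\Phi(u,1).$$
The function $\Phi$ is positively homogeneous. The function $\varphi$ is nondecreasing and $k$-Lipschitz, with slope at least 1 on $[1,\infty)$. On $[0,k]$, it is the linear interpolation of $u(u-1)/2$ at the integers.

**Lemma 1.** *Let $\mu\in I$ have patrol mass $\beta$, with $z\le k^2$ and all $u_i\le k$. Follow $\pi$ from $\mu$. Of the group that starts at $a_i$, let $u_i^{(r)}$ units remain in the waiting loop after its $r$-th visit to the gate. Then*
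$$u_i^{(r)}\ge(u_i-rv_i)_+-\frac\eta{mk}\qquad(0\le r\le k),\tag{3}$$
*and*
$$z\ge\sum_i\Phi(u_i,v_i)-\eta.\tag{4}$$

*Proof.* By (W), the stream stays in $H$. The two loops rotate together. So when part of group $i$ enters $p$, exactly $v_i$ units of the patrol enter $b_0$.

Since $z$ never increases, (2) shows that at most $v_i+\kappa k^2$ units exit at each visit. At most $\kappa k$ units break at each visit. In $r\le k$ visits the group therefore loses at most $rv_i+2\kappa k^3$ units. As $2\kappa k^3=\eta/(mk)$ and $u_i^{(r)}\ge0$, this proves (3).

The $r$-th visit of group $i$ lowers $z$ by at least $u_i^{(r)}$. By (W), the stream eventually stays in $T$, where $z\ge0$ by (2). The initial value of $z$ is thus at least $\sum_i\sum_{r=1}^ku_i^{(r)}$. Summing (3) over these $mk$ visits gives (4). ∎

**Step 3 – What the invariant must contain.** Let $(\mu_t)$ be the stream of $\pi$ from $\mu_0$. At time $rm+i$, with $0\le i<m$, the whole queue is at $a_i$ and the whole patrol is at $b_i$. The queue length $U_r$ and the value $Z_r$ of $z$ depend only on the lap $r$. If $i\ge1$, the passage is empty.

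**Lemma 2.** *For $0\le r<k$ and $0\le i<m$, we have $\mu_{rm+i}\in I$ and*
$$|U_r-(k-r)|\le3\eta,\qquad |Z_r-\varphi(U_r)|\le3\eta,\qquad \Big|Z_r-\frac{U_r(U_r-1)}2\Big|\le5\eta .$$

*Proof.* Applying (3) to $\mu_0$ gives
$$U_r\ge k-r-\frac\eta{mk}.\tag{5}$$
In particular, $U_r>\frac12>\kappa Z_r$. By (2), the stream does not meet $T$ before time $mk$. By (W), all the stated distributions lie in $I$.

Using (5) for the laps up to $r$,
$$Z_r\le z_0-\sum_{j=1}^rU_j\le\varphi(k-r)+2\eta .$$
Applying (4) to $\mu_{rm}$ gives $Z_r\ge\varphi(U_r)-\eta$. By (5), monotonicity and the Lipschitz bound, $\varphi(k-r)\le\varphi(U_r)+\eta$. These three inequalities give $|Z_r-\varphi(U_r)|\le3\eta$.

They also give $\varphi(U_r)\le\varphi(k-r)+3\eta$. Since $k-r\ge1$, the slope bound yields $U_r\le k-r+3\eta$.

Finally, if $u\in[0,k]$ has fractional part $\vartheta$, then $\varphi(u)-u(u-1)/2=\vartheta(1-\vartheta)/2$. At $u=U_r$ this is at most $3\eta/2$, which proves the last estimate. ∎

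**Step 4 – Counting inequalities.**

**Lemma 3.** *Let $I'\subseteq I$ be defined by $N$ affine inequalities. For $1\le i<m$, put*
$$A_i=\{r:\ 0\le r<k,\ \mu_{rm+i}\in I'\}.$$
*If some $A_i$ is nonempty, then $N\ge\prod_{i=1}^{m-1}\max\{1,|A_i|/2\}$.*

*Proof.* Let $J=\{i:A_i\ne\emptyset\}$. For each tuple $\mathbf r\in\prod_{i\in J}A_i$, convexity gives
$$y_{\mathbf r}=\frac1{|J|}\sum_{i\in J}\mu_{r_im+i}\in I'.$$
Obtain $y^*_{\mathbf r}$ by moving probability $5\eta\kappa\beta$ from $g$ to $x$. This is possible because $y_{\mathbf r}(g)\ge0.4$. It lowers $z$ by $5\eta$ and leaves $u$, $v$ and $e$ unchanged.

By Lemma 2 and homogeneity of $\Phi$, the coordinates of $y^*_{\mathbf r}$ satisfy
$$z\le\frac1{|J|}\sum_{i\in J}\varphi(U_{r_i})-2\eta=\sum_i\Phi(u_i,v_i)-2\eta .$$
They also satisfy $z\le k^2$ and $u_i\le k$. Lemma 1 therefore shows that $y^*_{\mathbf r}\notin I$. So $y^*_{\mathbf r}$ violates an inequality of $I'$.

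Fix an inequality $F\ge0$ of $I'$ that is violated by some $y^*_{\mathbf r}$. On distributions with patrol mass $\beta$ and $e=0$, we can write
$$F=\sum_i(\alpha_iu_i+\gamma_iv_i)+\zeta z,$$
where the constant term has been absorbed using $\sum_iv_i=1$. Since $F(y_{\mathbf r})\ge0>F(y^*_{\mathbf r})$, we have $\zeta>0$. Scale so that $\zeta=1$.

For $r\in A_i$, define
$$f_i(r)=F(\mu_{rm+i})=\alpha_iU_r+\gamma_i+Z_r\ \ge0 .$$
For any tuple $\mathbf r$ with $F(y^*_{\mathbf r})<0$, the average of the nonnegative numbers $f_i(r_i)$ is below $5\eta$. Each of them is then below $5\eta(m-1)$.

For a fixed $i$, at most two laps $r\in A_i$ satisfy $f_i(r)<5\eta(m-1)$. Suppose that three do, with queue lengths $\xi_1,\xi_2,\xi_3$. By Lemma 2, these lengths are pairwise at least $\frac12$ apart, and the quadratic
$$Q(u)=\frac{u(u-1)}2+\alpha_iu+\gamma_i$$
satisfies $|Q(\xi_j)|\le5\eta m=\frac1{40}$. Lagrange interpolation expresses its leading coefficient as
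$$\frac12=\sum_{j=1}^3\frac{Q(\xi_j)}{\prod_{l\ne j}(\xi_j-\xi_l)}\le\frac{3\cdot4}{40},$$
a contradiction.

Each inequality thus excludes at most $\prod_{i\in J}\min\{2,|A_i|\}$ of the $\prod_{i\in J}|A_i|$ points $y^*_{\mathbf r}$. All of these points must be excluded, and the bound follows. ∎

For part 1 of the theorem, take $I'=I$. Then $|A_i|=k$ for all $i$ by Lemma 2, so $N\ge(k/2)^{m-1}$.

For part 2, one of the $D$ sets has $\sum_i|A_i|\ge(m-1)k/D$. Concavity of the logarithm gives
$$\log\max\{1,a/2\}\ge\frac{a-2}{k-2}\log\frac k2\qquad(0\le a\le k).$$
By Lemma 3 and $D\le k/4$,
$$\log N\ge(m-1)\,\frac{k/D-2}{k-2}\,\log\frac k2\ge\frac{m-1}{2D}\log\frac k2 .$$
This completes the proof. ∎

## C Proof of Theorem 1

For the lower bound, take $m=\lfloor (n-3)/2\rfloor=h-1\ge2$ and $k=\lfloor (K-1)/m\rfloor$. Then $k\ge2K/n-2\ge K/n\ge10$. The task $\mathcal Q_{m,k}$ has at most $n$ states. Since $mk+1\le K$, it is solvable in $K$ steps with margin $\Omega(K^{-5})$. By Theorem 3, its template size is at least $(K/2n)^{h-2}$.

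For the upper bound, note that $K+n\le1.1K$, that $h\ge5n/14$ and that $h\ge3$. Theorem 2 and the estimate $\binom Vh\le(\mathrm eV/h)^h$ give
$$\mathcal N(n,K)\le2\Big(\frac{8.4K}{n}\Big)^h+2n\le\Big(\frac{12K}n\Big)^h .$$
This completes the proof. ∎

## D Proof of Theorem 4

### D.1 Lower bound

**The task.** Let $d$ be an integer with $2^d\ge q$, and put $C=\mathbb F_2^d$ and $[d]=\{1,\dots,d\}$. A *check* is a tuple $(f,y_1,\dots,y_d)$, where $f:C\to\mathbb F_2^q$ is linear and each $y_j\in\mathbb F_2^q$. There are $2^{2qd}$ checks, and we fix an order on them.

- Layer $S_0$ has a state $(j,Q)$ for each $j\in[d]$ and each $Q\subseteq C$ with $|Q|\le q$.
- Layer $S_1$ has a state $(j,c)$ for each $j\in[d]$ and $c\in C$, and one further state $\bot$.
- From $(j,Q)$, a robot moves to each $(j,c)$ with $c\in Q$ with probability $1/q$. With the remaining probability it moves to $\bot$.
- The actions at $(j,c)$ are the sets $Q\subseteq C$ with $c\in Q$ and $|Q|\le q$. Action $Q$ leads into a deterministic track $(j,c,Q)$, which has one state per check, in the fixed order, and ends at the goal $g$.
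- The state $\bot$ leads to $g$ along a track of the same length with no limited states.

The state of track $(j,c,Q)$ at check $(f,y_1,\dots,y_d)$ is limited exactly when $c$ is the unique element of $Q$ that $f$ maps to $y_j$.

This is a one-shot task with $n\le2^{O(qd)}$ states. Each action has its own track, so each state has at most $n$ actions.

**A solving policy.** A robot that starts at $(j,Q)$ and moves to some $(j,c)$ chooses action $Q$. At each check, at most one of the tracks $(j,c,Q)$ with $c\in Q$ is limited. So $\mu_t(L)\le1/q$ from every start state, and by linearity from all of $\Delta(S_0)$. Every robot reaches $g$.

**Unsafe distributions.** Let $I$ be the invariant of an affine certificate of size $N$. For $\mathbf c\in C^d$, let $\nu_{\mathbf c}$ put mass $1/(2d)$ on each $(j,c_j)$ and mass $1/2$ on $\bot$.

Choose $f$ uniformly at random and set $y_j=f(c_j)$. Two distinct elements of $C$ collide under $f$ with probability $2^{-q}$. So every track $(j,c_j,Q)$ is limited at this random check with probability at least $1-(q-1)2^{-q}\ge\frac12$. Whichever rule is applied to $\nu_{\mathbf c}$, some check therefore has limited mass at least $\frac14$. By (W), $\nu_{\mathbf c}\notin I$.

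**Counting inequalities.** Restrict an inequality of $I$ to $\Delta(S_1)$ and eliminate $\nu(\bot)$. It takes the form
$$\sum_{j,c}b(j,c)\,\nu(j,c)\le\gamma .$$
Each point mass on $S_0$ lies in $I\setminus T$, so its unique successor lies in $I$. Hence
$$\sum_{c\in Q}b(j,c)\le q\gamma\qquad\text{for all }j\text{ and all }|Q|\le q.\tag{6}$$

Taking $Q=\emptyset$ shows that $\gamma\ge0$. If $\gamma=0$, then $b\le0$ and the inequality excludes no point of $\Delta(S_1)$. Otherwise scale to $\gamma=1$, and call $(j,c)$ *heavy* if $b(j,c)>1$. By (6), every coefficient is at most $q$, and each $j$ has fewer than $q$ heavy pairs.

The inequality excludes $\nu_{\mathbf c}$ only if $\sum_jb(j,c_j)>2d$. This requires more than $d/q$ of the pairs $(j,c_j)$ to be heavy. For uniformly random $\mathbf c$, a union bound over the subsets of $[d]$ shows that this has probability at most $2^d(q/2^d)^{d/q}$. Every $\nu_{\mathbf c}$ must be excluded, so
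$$N\ge2^{-d}\,(2^d/q)^{d/q}\ge2^{d^2/q-2d}.$$
For fixed $q$ and $d\to\infty$, this is $n^{\Omega(\log n)}$. ∎

### D.2 Upper bound

For $\tau<K$, let $B_\tau$ be the event of being in $L$ at layer $\tau$. Let $B_K$ be the event of ending outside $G$. The solving policy gives each $B_\tau$ probability at most $0.1-\varepsilon$.

For a state $s\in S_r$, an action $a$ and a time $\tau>r$, let $c_\tau(s,a)$ be the probability of $B_\tau$ after choosing $a$ in $s$. Put $\ell=\lceil2\varepsilon^{-2}\ln n\rceil$. For each sequence $w=(\tau_1,\dots,\tau_\ell)$ in $\{r+1,\dots,K\}$, define
$$V_w(s)=\min_a\frac1\ell\sum_{i=1}^\ell c_{\tau_i}(s,a).$$

**One polytope per layer.** Define $I_t\subseteq\Delta(S_t)$ as follows.

- For $t>r$, require that each $B_\tau$ with $\tau\ge t$ has probability at most $0.1-\varepsilon/2$.
- For $t=r$, require $\nu(L)\le0.1$, and $\nu\cdot V_w\le0.1-\varepsilon$ for every $w$.
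- For $t<r$, require $\nu(L)\le0.1$, and that the unique successor of $\nu$ lies in $I_{t+1}$.

Each $I_t$ has at most $n^\ell+n$ inequalities. The choices of the solving policy at layer $r$ show that every distribution reached there satisfies the inequalities for $V_w$. Hence $I_0=\Delta(S_0)$.

We claim that some rule sends each $\nu\in I_r$ into $I_{r+1}$. Otherwise, the minimax theorem gives a distribution $\omega$ on $\{r+1,\dots,K\}$ with
$$\sum_s\nu(s)\min_a\mathbb E_{\tau\sim\omega}\,c_\tau(s,a)>0.1-\varepsilon/2 .$$
Draw the entries of $w$ independently from $\omega$. By Hoeffding's lemma, the expected maximum of at most $n$ centered averages, each of $\ell$ independent variables with range of length 1, is at most $\sqrt{\ln n/(2\ell)}\le\varepsilon/2$. Therefore
$$\mathbb E\,V_w(s)\ge\min_a\mathbb E_{\tau\sim\omega}\,c_\tau(s,a)-\varepsilon/2 .$$
Some $w$ then has $\nu\cdot V_w>0.1-\varepsilon$, which contradicts $\nu\in I_r$.

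**The certificate.** Let $I$ consist of the distributions whose restriction to each $S_t$ is a nonnegative multiple of a point of $I_t$. To describe $I$, replace each inequality $\nu\cdot b\le\gamma$ of $I_t$ by $\sum_{s\in S_t}\mu(s)(b(s)-\gamma)\le0$. This uses at most $n(n^\ell+n)$ inequalities, and $\mathit{Init}\subseteq I\subseteq H$.

The policy applies the rule from the claim to the normalized restriction of $\mu$ to $S_r$, and any rule if that restriction is zero. For $t<K$, the cone over $I_t$ then moves into the cone over $I_{t+1}$. The cone over $I_K$ is fixed and is closed under addition. Hence $I$ is inductive.

Finally, let
$$R(\mu)=\frac2\varepsilon\sum_t(K-t)\,\mu(S_t).$$
This function is nonnegative, and one step lowers it by $\frac2\varepsilon(1-\mu(S_K))$. For $\mu\in I\setminus T$, we have $(0.9+\varepsilon/2)\,\mu(S_K)\le\mu(G)<0.9$, so $1-\mu(S_K)\ge\varepsilon/2$. Thus $(R,I)$ is an affine certificate of size $n^{O(\varepsilon^{-2}\log n)}$. ∎
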